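\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\RW}{\mathcal{P}_{\mathrm{RW}}}

\title{Two Stars Suffice: A Short Proof that Random-Walk Tokenization Cannot Determine Planarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-walk tokenization presents a graph to a transformer by listing the return probabilities of each node. A theorem of Bechler-Speicher et al.\ states that these tokens cannot determine planarity, whatever the walk length and the size of the model. Their argument uses Godsil--McKay switching and automated planarity tests. We prove the theorem in one paragraph, without linear algebra or computation: two disjoint stars with three leaves each have the same tokens, node by node, as $K_{3,3}$ together with a disjoint edge. The proof works for every number of nodes $n\ge 8$. A second short argument shows that for every $n\ge14$ the theorem holds even among connected bipartite graphs with known degrees. Our proofs also close a gap in the original argument, whose two graphs turn out to have different tokens.
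\end{abstract}

\section{Introduction}

A transformer without access to the edges of a graph can use only the structure that its tokens retain. A popular choice of token for a node $v$ is the list of probabilities that a random walk from $v$ is back at $v$ after $1,2,\dots,t$ steps \citep{dwivedi,rampasek}. Long walks explore a whole component, so one might expect these lists to capture global properties once $t$ is large.

\citet{lost} compare this tokenization with adjacency and spectral tokenizations. Their leading impossibility result, Theorem~2 of their paper, says that no walk length suffices to determine planarity, at any depth or width. From it they deduce that random-walk tokenization is lossy and cannot be converted into either of the other two. This theorem is our subject; we do not treat their results on depth, truncation or conditioning.

To prove it, one needs a planar and a non-planar graph with the same tokens. We obtain them from one observation. In a complete bipartite graph, the return probabilities of a node depend on the size of its own side and not on the size of the other side. Given two complete bipartite components, we can therefore pair up their four sides differently without changing any token. With sides of sizes $1,1,3,3$, one pairing gives two stars and another gives $K_{3,3}$ and an edge.

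This paper makes three contributions:
\begin{enumerate}
\item We prove the planarity theorem in full, for all walk lengths and all $n\ge8$. The only outside fact we use is that $K_{3,3}$ is not planar.
\item We strengthen it to connected bipartite graphs with equal degrees, for all $n\ge14$. The first proof does not depend on this one.
\item We check by hand that the pair of graphs in the original proof is distinguished by walks of length four, so that a replacement is needed.
\end{enumerate}

\section{Related Work}

\paragraph{Expressivity of Random-Walk Encodings.}
\citet{zhou} give non-isomorphic graphs that return probabilities do not separate. \citet{bao} and \citet{stoll} compare the encoding with the Weisfeiler--Leman tests, at the level of nodes and of graphs. Closest to our main argument is an example of \citet[Figure~1]{liu}: two nodes of different degrees that both return with probability $1/3$ at every positive even time and $0$ at every odd time. We use this same coincidence between single nodes, and arrange for it to match all nodes of a planar and a non-planar graph at once.

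\paragraph{Cospectral Graphs.}
It is well known that complete bipartite graphs of the same order have the same random-walk spectrum. \citet{grout} build cospectral graphs by exchanging bipartite subgraphs, and \citet{butler} does so by resizing classes of twin nodes. Equal spectra, however, match only the \emph{sum} of the return probabilities over all nodes. For instance, $K_{3,3}$ and $K_{1,5}$ are cospectral in this sense, but the even-time return probabilities are $1/3$ in the former and $1$ or $1/5$ in the latter. Re-pairing the sides of two components is the step we add.

\paragraph{Switching Constructions.}
The only earlier argument for the planarity theorem that we know of is that of \citet{lost}. It applies the switching of \citet{godsil} to a $12$-node graph built on the octahedron, compares the two walks by an orthogonal conjugation, and tests planarity by machine. Our main proof uses none of these steps. Our connected example can be viewed as a more symmetric version of theirs. Its building block, three-element neighborhoods in a six-element set related by a four-node switch, also appears in \citet{colours}, in lower bounds for a different problem.

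\section{Graph Tokenizations}

\subsection{Preliminaries}

Graphs are finite, simple and undirected. As in \citet{lost}, they need not be connected. We write $d_v$ for the degree of $v$, $\mathbf{A}$ for the adjacency matrix and $\mathbf{D}$ for the diagonal matrix of degrees. None of our graphs has an isolated node, so the transition matrix $\bP_G=\mathbf{D}^{-1}\mathbf{A}$ is always defined. The complete bipartite graph with sides of sizes $p$ and $q$ is $K_{p,q}$, and $K_{1,q}$ is a star.

We use the fact that $K_{3,3}$ is not planar. For the connected example we also use that deleting and contracting edges preserves planarity \citep[Chapter~4]{diestel}.

\subsection{Random-Walk Tokenization}

For a walk length $t=t(n)$, the tokenization $\RW(G)\in\mathbb{R}^{n\times t}$ has entries
\[
\RW(G)_{v,k}=(\bP_G^k)_{vv},\qquad v\in V,\quad 1\le k\le t .
\]
A transformer $T$ outputs $T(\RW(G))$. We assume nothing about $T$ except that it is a function of this matrix, so depth, width and precision are unrestricted.

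\section{Theoretical Results}\label{sec:results}

We first state the planarity theorem, then its connected version, and then the consequence for conversions. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{The Limitations of Random-Walk}

\begin{theorem}[Return Probabilities Do Not Determine Planarity]\label{thm:main}
For every $n\ge8$ there are a forest $G$ and a non-planar graph $G'$ on the same $n$ nodes such that
\[
(\bP_G^k)_{vv}=(\bP_{G'}^k)_{vv}\qquad\text{for every node $v$ and every $k\ge1$.}
\]
Hence, for any walk length $t(n)$, no transformer of any depth or width determines planarity from $\RW$.
\end{theorem}

\noindent\textbf{Proof Intuition.} A walk on a complete bipartite graph forgets where it was at every step, apart from which side it was on. After two steps it is uniform on its starting side. The two graphs in Figure~\ref{fig:pair} have the same four sides, so every node has the same chance of returning in both.

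\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9,
  nd/.style={circle,draw,inner sep=0pt,minimum size=6mm,font=\small}]
\begin{scope}
\node[nd] (a) at (1,-1) {$1$};
\node[nd] (b) at (1,2.3) {$1$};
\foreach \i in {0,1,2}{
  \node[nd,fill=blue!12] (x\i) at (\i,0) {$\frac13$};
  \node[nd,fill=orange!20] (y\i) at (\i,1.3) {$\frac13$};
  \draw (a)--(x\i); \draw (b)--(y\i);}
\node at (-0.8,0) {$X$}; \node at (-0.8,1.3) {$Y$};
\node at (0.4,-1) {$a$}; \node at (0.4,2.3) {$b$};
\node at (1,-1.9) {$G=K_{1,3}\sqcup K_{1,3}$};
\end{scope}
\begin{scope}[xshift=6cm]
\node[nd] (c) at (1,-1) {$1$};
\node[nd] (d) at (1,2.3) {$1$};
\foreach \i in {0,1,2}{
  \node[nd,fill=blue!12] (p\i) at (\i,0) {$\frac13$};
  \node[nd,fill=orange!20] (q\i) at (\i,1.3) {$\frac13$};}
\foreach \i in {0,1,2}{\foreach \j in {0,1,2}{\draw (p\i)--(q\j);}}
\draw (c) .. controls (3.4,-1) and (3.4,2.3) .. (d);
\node at (-0.8,0) {$X$}; \node at (-0.8,1.3) {$Y$};
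\node at (0.4,-1) {$a$}; \node at (0.4,2.3) {$b$};
\node at (1,-1.9) {$G'=K_{3,3}\sqcup K_{1,1}$};
\end{scope}
\end{tikzpicture}
\caption{The pair for $n=8$. Each node shows its return probability at every positive even time. At odd times all return probabilities are zero.}
\label{fig:pair}
\end{figure}

\subsection{Connected Graphs with Equal Degrees}

Theorem~\ref{thm:main} contains the full statement of \citet[Theorem~2]{lost}. Its graphs are disconnected and have different degrees, and one may ask whether the obstruction depends on these features. It does not.

\begin{theorem}[The Connected Case]\label{thm:connected}
For every $n\ge14$ there are connected bipartite graphs $H$ and $H'$ on the same $n$ nodes such that $H$ is planar, $H'$ is not, and each node has the same degree and the same return probabilities at all times in both.
\end{theorem}

\noindent\textbf{Proof Intuition.} Let $H$ join each face of the octahedron to its three corners. Observed at every second step, a walk on the corners depends only on how many faces contain each \emph{pair} of corners. A face is a triple of signs, and replacing the third sign by the product of the first two preserves all these counts. It also places two faces on the same three corners, which produces a $K_{3,3}$ minor.

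\subsection{Conversions Between Tokenizations}

The adjacency tokenization and the full spectral tokenization each determine the graph up to isomorphism. The graphs of Theorem~\ref{thm:main} are not isomorphic, so $\RW$ is lossy and neither of those tokenizations can be computed from it, at any walk length. By Theorem~\ref{thm:connected}, this remains true for connected graphs when degrees are appended to the tokens.

\section{Conclusion}

Random-walk tokens fail to determine planarity for an elementary reason: in a complete bipartite component, they do not record which side a node is joined to. The failure occurs on eight nodes, with a forest as the planar graph, and on fourteen nodes among connected graphs. We have not determined whether these two sizes are the smallest possible.

\appendix

\section{Proofs from Section~\ref{sec:results}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

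\begin{proof}
Partition the nodes into four sets $\{a\},\{b\},X,Y$ with $|X|=3$ and $|Y|=n-5\ge3$. In $G$, join $a$ to all of $X$ and $b$ to all of $Y$. In $G'$, join $a$ to $b$ and all of $X$ to all of $Y$. Then $G$ consists of two stars and is planar, while $G'$ contains $K_{3,3}$ and is not. In both graphs the components are complete bipartite, and their sides are these same four sets. Each step of a random walk lands uniformly on the side opposite its current one. So if $S$ is the set containing $v$, then in both graphs, for all $k\ge1$,
\[
(\bP^k)_{vv}=\begin{cases}0&\text{if $k$ is odd},\\ 1/|S|&\text{if $k$ is even}.\end{cases}
\]
Thus $\RW(G)=\RW(G')$ for every walk length. Any transformer gives the same answer on $G$ and $G'$, and is wrong on one of them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:connected}}

\begin{proof}
One side of both graphs is the set $U=\{\pm e_1,\pm e_2,\pm e_3\}\subset\mathbb{R}^3$ of corners of the octahedron. The other side, $W$, consists of the eight sign vectors $s\in\{\pm1\}^3$ and $n-14$ leaves. In both graphs the leaves are attached to $e_1$. The neighborhoods of $s$ in $H$ and in $H'$ are, respectively,
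\[
N(s)=\{s_1e_1,\;s_2e_2,\;s_3e_3\},\qquad N'(s)=\{s_1e_1,\;s_2e_2,\;s_1s_2e_3\}.
\]

\medskip\noindent\textbf{Planarity and connectivity.}
Place each $s$ at the center of the octahedron's face $N(s)$ and join it to the three corners. This draws a connected graph without crossings on a topological sphere. Adding leaves preserves both properties, so $H$ is connected and planar.

In $H'$, the nodes
\[
-e_1,\quad s=(-1,-1,1),\quad -e_2,\quad s=(1,-1,1),\quad -e_3,\quad s=(-1,1,1)
\]
form a cycle $C$, whose three sign vectors are adjacent to $e_3$, $e_1$ and $e_2$, respectively. The sign vectors $(1,1,1)$ and $(1,1,-1)$ are each adjacent to all of $e_1,e_2,e_3$. Contracting $C$ therefore produces a $K_{3,3}$ subgraph, so $H'$ is not planar. All of $U$ lies in the component of $C$, and every node of $W$ has a neighbor in $U$, so $H'$ is connected.

\medskip\noindent\textbf{Degrees and tokens.}
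As $s$ ranges over $\{\pm1\}^3$, any two of $s_1,s_2,s_3$ take each of the four sign patterns twice. So do any two of $s_1,s_2,s_1s_2$. Hence, in both graphs, each corner is adjacent to four sign vectors, opposite corners have no common neighbor, and any other two distinct corners have exactly two, both of degree three. It follows that the graphs have the same degrees and the same two-step transition matrix on $U$,
\[
M_{uu'}=\frac1{d_u}\sum_{w\text{ adjacent to $u$ and $u'$}}\frac1{d_w}.
\]
By the same counts, $M$ and the degrees are invariant under the transposition $\tau$ of $U$ that exchanges $e_3$ and $-e_3$.

Both graphs are bipartite, so return probabilities vanish at odd times. At time $2j\ge2$, a corner $u$ has return probability $(M^j)_{uu}$ in both graphs. For a node of $W$ with neighborhood $S$, splitting off the first and last steps gives the return probability
\[
F_j(S)=\frac1{|S|}\sum_{u,u'\in S}\frac{(M^{j-1})_{uu'}}{d_{u'}} .
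\]
Invariance under $\tau$ gives $F_j(\tau S)=F_j(S)$. A node of $W$ with neighborhood $S$ in $H$ has neighborhood $S$ or $\tau S$ in $H'$, so its return probabilities agree as well.
\end{proof}

\section{The Original Pair of Graphs}

Nothing above depends on this appendix. The switching argument of \citet{lost} asserts that $(Q\bP^kQ)_{vv}=(\bP^k)_{vv}$ for all $v$, where $Q$ is the switching matrix. This holds when $v$ is outside the switching set, because $Q$ then fixes the $v$-th basis vector. Inside the set it can fail. We show that it fails for their pair, and that no relabeling of the nodes repairs it.

Both of their graphs contain an octahedron on $u_1,\dots,u_6$, with non-adjacent pairs $u_1u_2$, $u_3u_4$ and $u_5u_6$. The six other nodes have degree three and are adjacent to the $u_i$ with the following indices.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & $s_1$ & $s_2$ & $s_3$ & $s_4$ & $x_1$ & $x_2$\\
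\midrule
before switching & 135 & 146 & 236 & 245 & 246 & 136\\
after switching & 246 & 235 & 145 & 136 & 246 & 136\\
\bottomrule
\end{tabular}
\end{center}
In both graphs, $u_1,\dots,u_6$ have degrees $7,7,7,7,6,8$.

The two-step return probability of a node is the mean reciprocal degree of its neighbors. It equals $19/126$ at the degree-three neighbors of $u_5$ and $23/168$ at those of $u_6$. At each $u_i$ it is at least $\frac14\cdot\frac13+\frac34\cdot\frac18>19/126$, since at least a quarter of the neighbors have degree three. So the token of $s_1$ before switching can be matched only by $s_2$ or $s_3$ after switching.

Let $c(v,w)$ be the sum of $1/d_u$ over the common neighbors $u$ of $v$ and $w$. Then
\[
(\bP^4)_{vv}=\frac1{d_v}\sum_w\frac{c(v,w)^2}{d_w}.
\]
For each of the three nodes $v$ just named, $c(v,u_i)$ is $\frac17+\frac16$ for $i\le4$ and $\frac27$ for $i=5,6$, and the values $c(v,s_i)$ are $\frac{19}{42},\frac16,\frac17,\frac17$ in some order. The remaining values $(c(v,x_1),c(v,x_2))$ are $(0,\frac27)$ for $s_1$ before switching, and $(\frac17,\frac17)$ for $s_2$ and $s_3$ after switching. The four-step return probabilities therefore differ by $\frac19\bigl(\frac4{49}-\frac2{49}\bigr)=\frac2{441}$, and the two graphs have different multisets of tokens for every $t\ge4$.

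\end{document}
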